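# A dichotomy between learning and testing for predictive theories

Claude

*Autonomous unpublished manuscript*

**Abstract**

An expert forecasts a binary process known to lie in a Borel, or analytic, class of learnable and predictive theories. Learning means weak merging, and the tester must pass all learnable and predictive theories with probability close to one. We show that, under the best test and the least favorable prior on the class, an expert who knows only the prior passes with the same probability, up to an arbitrarily small error, with which a single forecasting rule can be guaranteed to learn the truth. If the members of the class are themselves predictive, this probability is zero or one: either an outsider can learn the class, or an uninformed expert can be exposed. The bound is achieved by finite-time cross-validation, and the learnable and predictive theories are exactly those that can pass all cross-validation tests. For arbitrary analytic classes, we find the best test against a given belief among the tests that accept eventually accurate forecasts.

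## 1. Introduction

A decision maker who needs forecasts can collect data and learn, or she can hire someone who claims to know already. Both plans can fail. The data may never teach her to predict well, and the person she hires may know nothing except how to pass examinations. The first failure is studied in the literature on merging of opinions, the second in the literature on testing experts.

Can both plans fail at once? Is an expert who can be tested worth hiring? In general the two problems are unrelated, as Sandroni and Shmaya [20] point out. If every process is possible, nobody can be sure to learn, and every test of on-path forecasts that passes the truth can be manipulated. If the process is binary and exchangeable, everybody can learn, and yet a non-manipulable infinite-horizon test exists.

Al-Najjar, Sandroni, Smorodinsky and Weinstein [1] proposed restricting experts to a class $\mathcal P^\star$ of theories. These are mixtures of parameters with two properties:

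1. *Learnability:* a Bayesian eventually forecasts as if he knew the parameter.
2. *Predictiveness:* given the parameter, early outcomes say almost nothing about remote ones.

They proved that $\mathcal P^\star$ is testable. They observed separately that no single belief learns all of $\mathcal P^\star$, and suggested that testability requires knowledge of the process to be worth more than knowledge of the class. They left the classification of testable classes open.

This paper shows that, inside $\mathcal P^\star$, testing and learning are governed by the same number. Suppose the process is known to lie in an analytic set $\Lambda\subseteq\mathcal P^\star$. Let $\ell(\Lambda)$ be the largest probability of learning the truth that one forecasting rule can guarantee throughout $\Lambda$. Our main result is that a test which passes $\mathcal P^\star$ can hold an uninformed expert to approximately $\ell(\Lambda)$ under a suitable prior on $\Lambda$, and that no such test and prior can do better against an expert who knows the prior. If $\Lambda$ consists of predictive processes, then $\ell(\Lambda)$ is zero or one. For such a class, experts can be tested in this sense exactly when the decision maker cannot learn to do without them.

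The test is a form of cross-validation. The expert names a date by which he will have finished learning, and then forecasts for a while. The tester fits a rival theory to a much later sample and checks whether this rival would have won money by betting against the expert. Learnability makes a true expert's forecasts accurate, and predictiveness makes the two samples nearly independent. We prove that both properties are also necessary: every theory outside $\mathcal P^\star$ is rejected too often by some cross-validation test.

Finally, we study infinite-horizon tests that need no announcements and accept every forecaster who is eventually accurate. For these tests we determine the least attainable passing probability against any belief, on any analytic class, predictive or not.

### 1.1. Literature

Manipulability was discovered by Foster and Vohra [9] for calibration. Sandroni [19] extended it to finite-horizon tests, and Shmaya [21] to tests of on-path forecasts. Dekel and Feinberg [6] and Olszewski and Sandroni [16] escape it with tests that need infinite data and off-path forecasts.

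The closest work is by Pomatto [17]. Roughly, he shows that a class admits non-manipulable finite tests if and only if some Bayesian mixture is nearly singular to all its members, and that likelihood-ratio tests then suffice. Stewart [23] and Feinberg and Lambert [8] also test against a Bayesian benchmark. We determine when a class supports such a benchmark against all of $\mathcal P^\star$. This does not follow from finding a prior under which learning fails. The uniform prior on deterministic sequences cannot be learned, but its mixture is the fair coin, a theory that the tester must pass.

The representations we use are due to Jackson, Kalai and Smorodinsky [10]. Kalai, Lehrer and Smorodinsky [12] relate merging to calibration, and our Lemma A.1 is in that tradition. Noguchi [15] characterizes the sets with which one belief merges by means of conditioning rules, and Ryabko [18] studies universal prediction under logarithmic loss. These works do not treat strategic experts.

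We borrow several techniques. Lemma A.2 uses defensive forecasting [24]. Appendix B uses a kernel argument familiar from covering theorems such as Solecki's [22], and a way of making singular measures identifiable that goes back to Burgess and Mauldin [5]. Lemma C.1 is a form of Mokobodzki's separation theorem; see [14]. We prove the versions we need.

## 2. Tests and their properties

### 2.1. Model and notation

- An outcome $a_t\in\{0,1\}$ is observed in each period $t=1,2,\ldots$. Paths are denoted $x\in H^\infty$, and $x^t\in H^t$ lists the first $t$ outcomes. We identify a finite history with its cylinder.
- $\mathcal F_n^\infty$ is generated by the outcomes from period $n$ on. The *tail* is $\bigcap_n\mathcal F_n^\infty$.
- A *theory*, or *belief*, is a probability measure on $H^\infty$. The set $\mathcal P$ of theories has the weak topology.
- A *rule* $f$ assigns to each finite history a probability that the next outcome is 1. We write $f_t=f_t(x)=f(x^{t-1})$. The set $\mathcal R$ of rules is compact and metrizable in the product topology.
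- A theory $\mu$ defines a rule, also denoted $\mu$, through its conditional probabilities. We use the value $1/2$ after null histories.
- A *class* is a nonempty set $\Lambda\subseteq\mathcal P$. It is *analytic* if it is a continuous image of $\mathbb N^{\mathbb N}$. Every Borel class is analytic.
- A *prior* $\lambda$ is a probability measure on $\mathcal P$. Its mixture is $\mu_\lambda=\int\mu\,d\lambda$. We write $\Pr_\lambda$ for the law of $(\mu,x)$ when $\mu$ is drawn from $\lambda$ and then $x$ from $\mu$.

### 2.2. Tests

We follow [1]. A *test* is a measurable map $\tau:\mathcal M\times H^\infty\to\{0,1\}$, where $\mathcal M$ is a space of messages and 1 means that the expert passes. It is *finite-time* if each $\tau(\mathbf m,\cdot)$ depends on finitely many outcomes. A mixed strategy $\varphi\in\Delta(\mathcal M)$ passes under $\mu$ with probability

$$V(\varphi,\mu)=\int\mu\{x:\tau(\mathbf m,x)=1\}\,d\varphi(\mathbf m).$$

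**Definition 1.** A test *passes $\Lambda$ with probability $1-\epsilon$* if each $\mu\in\Lambda$ has a message $\mathbf m$ with $V(\mathbf m,\mu)>1-\epsilon$. The class $\Lambda$ is *testable* if for every $\epsilon>0$ there is such a test under which each $\varphi$ has $V(\varphi,\mu)<\epsilon$ for some $\mu\in\Lambda$.

We mostly use a stronger form of non-manipulability: there is one prior $\lambda$ on $\Lambda$ with $V(\varphi,\mu_\lambda)<\epsilon$ for all $\varphi$. The uninformed expert then fails even if he is told how Nature chooses the process.

## 3. Learning a class of theories

### 3.1. Learnable and predictive representations

The long-run error of a rule $f$ relative to $\mu$, and the set on which it vanishes, are

$$e(f,\mu,x)=\limsup_t|f_t(x)-\mu_t(x)|,\qquad M(f,\mu)=\{x:e(f,\mu,x)=0\}.$$

The rule *merges* with $\mu$ if $\mu(M(f,\mu))=1$. This is the weak merging of Kalai and Lehrer [11].

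A theory $\mu$ is *predictive* if, for every finite history $h$,

$$\lim_n\sup_{A\in\mathcal F_n^\infty}|\mu(h\cap A)-\mu(h)\mu(A)|=0. \tag{1}$$

By backward martingale convergence, this holds if and only if every tail event has probability zero or one. In particular, a theory that is absolutely continuous with respect to a predictive theory is predictive.

**Definition 2.** A prior $\lambda$ is *learnable* if $\mu_\lambda$ merges with $\lambda$-almost every $\mu$. We write $\mathcal L(\Lambda)$ for the set of mixtures of learnable priors on $\Lambda$. When $\Lambda$ is the class of all predictive theories, this set is denoted $\mathcal P^\star$.

The text of [1] describes learnability as weak merging, although the formula in its Definition 5 also asks for uniformity over distant dates. We use weak merging throughout. This can only enlarge $\mathcal P^\star$, so our tests pass the theories of [1] under either reading. Our converse results concern $\mathcal P^\star$ as defined here.

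### 3.2. What an outsider can learn

Definition 2 concerns an expert who holds a prior. An outsider knows only the class.

**Definition 3.** The *learning value* of $\Lambda$ is

$$\ell(\Lambda)=\sup_{f\in\mathcal R}\ \inf_{\mu\in\Lambda}\ \mu(M(f,\mu)).$$

The supremum is attained, by Lemma A.2 applied to a maximizing sequence. A vanishing perturbation turns any rule into the rule of a full-support belief. Hence $\ell(\Lambda)=1$ if and only if one belief merges with every member of $\Lambda$.

## 4. Main results

### 4.1. The test

For $\delta>0$, let $c_\delta$ be the odd function that is 0 on $[0,3\delta]$, is 1 on $[4\delta,\infty)$, and is linear in between. A rival with rule $g$ bets against a forecaster with rule $f$ by staking $c_t=c_\delta(g_t-f_t)$ and paying a fee of $2\delta$ per unit staked. His net gain and total stake in periods $T+1,\ldots,n$ are

$$G^\delta_{T,n}(f,g)=\sum_{t=T+1}^n\big[c_t(a_t-f_t)-2\delta|c_t|\big],\qquad N^\delta_{T,n}(f,g)=\sum_{t=T+1}^n|c_t|.$$

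An *estimator sequence* consists of maps $\hat\mu_S:H^\infty\to\mathcal P$, for $S\ge1$, where $\hat\mu_S$ depends on finitely many outcomes, all later than $S$.

A *cross-validation test* is specified by $\delta,K>0$, an estimator sequence, and integer functions with $T<b(T)\le s(T)$. It runs as follows.

1. At the outset, the expert announces a learning date $T$ and a later date $S\ge s(T)$.
2. He forecasts the outcomes of periods $T+1,\ldots,b(T)$, one period ahead, using a rule $f$.
3. The tester computes the rival $\hat\mu_S$. The expert fails if and only if $G^\delta_{T,b(T)}(f,\hat\mu_S)\ge K$.

A message is a triple $(T,S,f)$. The test is finite-time, and it uses $f$ only through the forecasts actually made. Its *level* is $\alpha=e^{-8\delta K}$.

### 4.2. Main theorem

**Theorem 1.** *Let $\Lambda\subseteq\mathcal P^\star$ be analytic and let $0<\epsilon<1$.*

1. *There are a prior $\lambda$ on $\Lambda$ and a cross-validation test that passes $\mathcal P^\star$ with probability $1-\epsilon$, such that $V(\varphi,\mu_\lambda)<\ell(\Lambda)+\epsilon$ for every $\varphi$.*
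2. *For every test that passes $\mathcal P^\star$ with probability $1-\epsilon$, and every prior $\lambda$ on $\Lambda$, we have $\sup_{\mathbf m}V(\mathbf m,\mu_\lambda)\ge(1-\epsilon)\ell(\Lambda)$.*
3. *If all members of $\Lambda$ are predictive, then $\ell(\Lambda)\in\{0,1\}$, and the prior in part 1 can be chosen independently of $\epsilon$.*

**Corollary 1.** *Let $\Lambda$ be an analytic class of predictive theories. The following are equivalent:*

*(a) No belief merges with every member of $\Lambda$.*

*(b) There is a prior $\lambda$ on $\Lambda$ such that, for every $\epsilon>0$, some test passes $\mathcal L(\Lambda)$ with probability $1-\epsilon$ and has $V(\varphi,\mu_\lambda)<\epsilon$ for all $\varphi$.*

*(c) Statement (b) holds with cross-validation tests that pass all of $\mathcal P^\star$.*

*If $\Lambda$ is compact, these are also equivalent to the testability of $\mathcal L(\Lambda)$ by finite-time tests.*

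The proof rests on three propositions and on Theorem 2 below. The first proposition says that every cross-validation test is safe for an expert who learns.

**Proposition 4.1.** *For a cross-validation test of level $\alpha$, every $\mu\in\mathcal P^\star$ and every rule $f$,*

$$\liminf_{T\to\infty}\ \liminf_{S\to\infty}\ V((T,S,f),\mu)\ \ge\ \mu(M(f,\mu))-\alpha.$$

*In particular, the test passes $\mathcal P^\star$ with probability $1-\epsilon$ whenever $\alpha<\epsilon$.*

**Proof.** First let the truth be a predictive theory $\pi$, and fix $T$. For $h\in H^{b(T)}$, let $A_h^S\in\mathcal F_{S+1}^\infty$ be the event that the rival $\hat\mu_S$ would gain less than $K$ along $h$. By (1), as $S\to\infty$,

$$V((T,S,f),\pi)=\sum_h\pi(h\cap A_h^S)=\sum_h\pi(h)\pi(A_h^S)+o(1).$$

The last sum is the probability of passing when the rival is computed from an independent path. Condition on that rival. By Lemma A.1(i), the sum is at least

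$$\pi\{|f_t-\pi_t|\le\delta\text{ for all }t>T\}-\alpha.$$

Letting $T\to\infty$ proves the claim for $\pi$.

Now write $\mu$ as a learnable mixture of predictive theories $\pi$. Almost every $\pi$ has $\pi(M(f,\pi))=\pi(M(f,\mu))$. Integrate and apply Fatou's lemma twice. For the last assertion take $f=\mu$. $\square$

The test has power when the process can be identified from the remote future but cannot be predicted from the past.

**Definition 4.** A prior $\lambda$ has a *hindsight gap* on a Borel set $B\subseteq\mathcal P\times H^\infty$ if there are $\delta>0$ and an estimator sequence such that:

- (H1) $\hat\mu_S(x)\to\mu$, $\Pr_\lambda$-almost surely on $B$;
- (H2) for each rule $f$, $e(f,\mu,x)>4\delta$, $\Pr_\lambda$-almost surely on $B$.

**Proposition 4.2.** *Suppose $\lambda$ has a hindsight gap on $B$. For all $\alpha,\eta\in(0,1)$ there is a cross-validation test of level $\alpha$ with $V(\mathbf m,\mu_\lambda)\le1-\Pr_\lambda(B)+\eta$ for every message $\mathbf m$.*

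**Proof.** Take $\delta$ and the estimators from Definition 4, and choose $K$ to give level $\alpha$. Choose $K'$ with $e^{-2\delta K'}<\eta/3$, and then $N_0$ with $\delta N_0/4-K'\ge K+1$.

Fix $T$. The functions

$$f\mapsto\Pr\nolimits_\lambda\big(B\cap\{N^\delta_{T,n}(f,\mu)\le N_0\}\big)$$

are upper semicontinuous, because the total stake is continuous in $f$. By (H2) they decrease to zero as $n\to\infty$. Since $\mathcal R$ is compact, there is $n=b(T)$ for which the function is below $\eta/3$ everywhere. By Lemma A.1(ii), each $f$ then satisfies $G^\delta_{T,b(T)}(f,\mu)\ge K+1$ on $B$, outside an event of probability less than $2\eta/3$.

Almost surely $\mu(x^{b(T)})>0$. So by (H1), almost surely on $B$, the forecasts of $\hat\mu_S(x)$ along $x^{b(T)}$ converge to those of $\mu$. As $c_\delta$ is Lipschitz,

$$\sup_f\big|G^\delta_{T,b(T)}(f,\hat\mu_S)-G^\delta_{T,b(T)}(f,\mu)\big|\to0$$

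almost surely on $B$. Choose $s(T)\ge b(T)$ so that, for every $S\ge s(T)$, the part of $B$ where this supremum exceeds 1 has probability less than $\eta/3$. Every message then fails on $B$, outside an event of probability less than $\eta$. $\square$

The main step is to show that every failure of learning produces a hindsight gap. It is proved in Appendix B.

**Proposition 4.3.** *Let $\Lambda\subseteq\mathcal P$ be analytic and let $\ell(\Lambda)<v<1$. Some prior $\lambda$ on $\Lambda$ has a hindsight gap on a set $B$ with $\Pr_\lambda(B)\ge1-v$. If all members of $\Lambda$ are predictive, $B$ can be taken to be the whole space.*

### 4.3. Optimality of cross-validation

For a belief $Q$, let

$$w(Q)=\sup\{w\ge0:\ Q\ge wP\text{ for some }P\in\mathcal P^\star\}.$$

This is the share of $Q$ that a learnable and predictive theory can account for.

**Theorem 2.** *Let $Q$ be any belief.*

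1. *Every test that passes $\mathcal P^\star$ with probability $1-\epsilon$ has $\sup_{\mathbf m}V(\mathbf m,Q)\ge(1-\epsilon)w(Q)$.*
2. *For all $\alpha,\eta\in(0,1)$, some cross-validation test of level $\alpha$ has $\sup_{\mathbf m}V(\mathbf m,Q)\le w(Q)+\eta$.*
3. *$Q\in\mathcal P^\star$ if and only if $\sup_{\mathbf m}V(\mathbf m,Q)\ge1-\alpha$ for every $\alpha$ and every cross-validation test of level $\alpha$.*

**Proof.** If $Q\ge wP$ with $P\in\mathcal P^\star$, the expert can send the message that works for $P$. This gives part 1.

Let $\pi_x$ be a regular conditional distribution of $Q$ given the tail. For $Q$-almost every $x$, the measure $\pi_x$ is trivial on the tail ([3, Theorem 15]; see [2, Proposition 5.1]). Let $\lambda$ be the law of $\pi_x$. Then $Q=\mu_\lambda$, and $\Pr_\lambda$ is the law of $(\pi_x,x)$ under $Q$.

Fix a metric on $\mathcal P$. The map $x\mapsto\pi_x$ is $\mathcal F_{S+1}^\infty$-measurable. So some function $\hat\mu_S$ of finitely many outcomes after $S$ is within $2^{-S}$ of it with probability at least $1-2^{-S}$. By the Borel–Cantelli lemma, (H1) holds on the whole space. By Lemma A.3, (H2) holds on $B_\delta=\{e(Q,\mu,x)>32\delta\}$.

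Put $w_0=\Pr_\lambda\{e(Q,\mu,x)=0\}$. Then $\Pr_\lambda(B_\delta)\to1-w_0$ as $\delta\to0$. Proposition 4.2 therefore gives part 2 with $w_0$ in place of $w(Q)$.

The measure $R=\int\mu(\cdot\cap M(Q,\mu))\,d\lambda$ satisfies $R\le Q$ and has mass $w_0$. If $w_0>0$, Lemma A.4 shows that $R/w_0\in\mathcal P^\star$. Hence $w_0\le w(Q)$, which proves part 2.

Necessity in part 3 follows from Proposition 4.1. Conversely, the condition in part 3 forces $w_0=1$, and then $Q=R\in\mathcal P^\star$. $\square$

**Proof of Theorem 1.** If $\ell(\Lambda)=1$, part 1 needs only Proposition 4.1. Otherwise it follows from Propositions 4.1–4.3, with $v$ close to $\ell(\Lambda)$ and $\alpha,\eta$ small.

For part 2, apply Theorem 2(2) to $Q=\mu_\lambda$. For the resulting test and any rule $f$, Proposition 4.1 and Fatou's lemma give

$$w(\mu_\lambda)+\eta\ \ge\ \liminf_T\liminf_S\int V((T,S,f),\mu)\,d\lambda\ \ge\ \inf_{\mu\in\Lambda}\mu(M(f,\mu))-\alpha.$$

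Thus $w(\mu_\lambda)\ge\ell(\Lambda)$, and Theorem 2(1) applies.

For part 3, suppose $\ell(\Lambda)<1$. Proposition 4.3 gives a prior with a hindsight gap on the whole space. By (H2), $\ell(\Lambda)=0$. By Proposition 4.2, this prior works for every $\epsilon$. $\square$

**Proof of Corollary 1.** Theorem 1 shows that (a) implies (c), and (c) implies (b). Suppose (a) fails. By Lemma A.3, every prior $\lambda$ on $\Lambda$ is learnable, so $\mu_\lambda\in\mathcal L(\Lambda)$. Any test that passes $\mathcal L(\Lambda)$ with probability $1-\epsilon$ then has

$$\sup_{\mathbf m}V(\mathbf m,\mu_\lambda)>1-\epsilon\quad\text{for every prior }\lambda\text{ on }\Lambda. \tag{2}$$

Hence (b) fails.

Since $\Lambda\subseteq\mathcal L(\Lambda)$, (c) implies that $\mathcal L(\Lambda)$ is testable by finite-time tests. Conversely, suppose (a) fails, $\Lambda$ is compact, and the test is finite-time. Then $V(\varphi,\mu_\lambda)$ is continuous in $\lambda$ for finitely supported $\varphi$. By (2) and Fan's theorem, some $\varphi$ has $V(\varphi,\mu)>1-2\epsilon$ for all $\mu\in\Lambda$. $\square$

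### 4.4. Tests without announcements

With unlimited data, the tester can let the expert learn at his own pace. Consider tests whose messages are rules. Such a test is *prequential* if its verdict is a Borel function of the realized forecasts and outcomes.

**Definition 5.** A test is *tolerant on $\Lambda$* if, for every $\mu\in\Lambda$, every rule $f$ passes at $\mu$-almost every path in $M(f,\mu)$.

Let $\Lambda^+$ be the set of theories that are absolutely continuous with respect to some member of $\Lambda$. Define $w_\Lambda(Q)$ as we defined $w(Q)$, with $\mathcal L(\Lambda^+)$ in place of $\mathcal P^\star$.

**Theorem 3.** *Let $\Lambda\subseteq\mathcal P$ be analytic. The following minima, taken over the tests that are tolerant on $\Lambda$, are attained by prequential tests.*

1. *If $\Lambda\subseteq\mathcal P^\star$, then $\displaystyle\min_\tau\,\sup_\varphi\,\inf_{\mu\in\Lambda}V(\varphi,\mu)=\ell(\Lambda)$.*
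2. *For every belief $Q$, $\displaystyle\min_\tau\,\sup_\varphi V(\varphi,Q)=w_\Lambda(Q)$.*

Part 1 is the worst-case counterpart of Theorem 1, and it needs no compactness. Part 2 classifies all analytic classes. There are a tolerant test and a prior on $\Lambda$ under which every strategy fails almost surely if and only if some prior $\lambda$ on $\Lambda$ has $w_\Lambda(\mu_\lambda)=0$.

**Proof of part 1.** The lower bound is immediate from tolerance, and there is nothing more to prove if $\ell(\Lambda)=1$. Otherwise fix $v\in(\ell(\Lambda),1)$ and take $\lambda,B,\delta$ and the estimators from Proposition 4.3. Let the expert fail if and only if $\hat\mu_\infty=\lim_S\hat\mu_S$ exists and $G^\delta_{0,n}(f,\hat\mu_\infty)\to\infty$. This test is prequential.

The existence and the value of $\hat\mu_\infty$ are tail measurable. Under a predictive theory they are therefore almost surely constant. By Lemma A.1(iii), the test is tolerant on predictive theories, and hence on their learnable mixtures.

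By Lemma A.1(iv) with $g=\mu$, each rule fails almost surely on $B$. So $V(\varphi,\mu_\lambda)\le v$ for all $\varphi$. Finally, require the expert to pass these tests for a sequence $v\downarrow\ell(\Lambda)$. $\square$

Part 2 is proved in Appendix C.

### 4.5. Discussion

Corollary 1 turns impossibility results about prediction into tests. Here are three classes of predictive theories to which it applies.

- *Deterministic theories.* A rule merges with only countably many of them, as in [1, Proposition 3.1]. Corollary 1 then shows that $\mathcal P^\star$ is testable, which is the main theorem of [1]. Nature can moreover be confined to any uncountable Borel set of paths.
- *Nearly fair coins.* Let outcomes be independent with means $1/2\pm\gamma$, where $\gamma>0$ is small and the signs are arbitrary. If the signs are drawn independently and uniformly, every rule almost surely errs by at least $\gamma$ infinitely often.
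- *Renewal processes.* Let the probability of a 1 be $\theta_k\in\{1/4,3/4\}$ when the current run of zeros has length $k$. The run length is an irreducible, aperiodic, positive recurrent Markov chain, so these theories are predictive. Anyone can estimate their long-run frequencies. But if the $\theta_k$ are independent and uniform, every rule almost surely errs by at least $1/4$ at infinitely many record runs.

In the second example, the prior that defeats learning is useless for testing, since its mixture is the fair coin. Proposition 4.3 builds a different prior by alternating two operations. Nature randomizes in a way that no forecaster can anticipate. She then makes the result of that randomization readable from late outcomes alone. The proof shows that, in any analytic class that cannot be learned, both operations can be repeated forever without leaving the class.

The test must depend on the class. Any test that passes the fair coin has a message that passes on an uncountable Borel set of paths, and the corresponding deterministic class cannot be learned.

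The hypothesis $\Lambda\subseteq\mathcal P^\star$ also matters. The class $\mathcal P$ has learning value zero, yet every prequential test that passes all truthful forecasters is manipulable [21]. Theorem 3(2) shows why no prior helps there: each mixture is a learnable representation of itself.

## 5. Concluding remarks

Learnability and predictiveness were proposed in [1] as normative standards for theories. They also have an operational meaning, since together they are exactly what a theory needs in order to survive cross-validation. On analytic classes of such theories, the least probability to which an uninformed expert can be held is the probability that he could have learned the truth honestly.

Our finite-time tests share one limitation with the test of [1]. The expert chooses the dates, so there is no uniform bound on the time to a verdict. In addition, the prior in Proposition 4.3 comes from an existence argument. Explicit estimators and testing times for particular classes remain to be found.

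## Appendix A. Preliminary lemmas

We use two classical results.

*Fan's theorem* [7]. Let $X$ be compact and convex, and let $Y$ be convex. If $F:X\times Y\to\mathbb R$ is affine in each argument and upper semicontinuous in the first, then $\max_X\inf_YF=\inf_Y\max_XF$.

*The Blackwell–Dubins theorem* [4]. If $\nu\ll\mu$, then $\mu$ merges with $\nu$.

Let $\mu\wedge\rho$ be the largest measure below two theories $\mu$ and $\rho$. If it is nonzero, both theories merge with its normalization. Hence

$$(\mu\wedge\rho)\big(H^\infty\setminus M(\rho,\mu)\big)=0. \tag{3}$$

So the complement of $M(\rho,\mu)$ is the union of a $\mu$-null set and a $\rho$-null set. Also, $\mu(M(\rho,\mu))=0$ implies $\mu\perp\rho$.

**Lemma A.1.** *Fix rules $f,g$, a theory $\mu$, $T\ge0$ and $\delta,K>0$. Write $G$ and $N$ for $G^\delta(f,g)$ and $N^\delta(f,g)$.*

*(i) $\mu\{|f_t-\mu_t|\le\delta\text{ for all }t>T,\text{ and }G_{T,n}\ge K\text{ for some }n\}\le e^{-8\delta K}$.*

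*(ii) If $g=\mu$, then $\mu\{G_{T,n}\le\delta N_{T,n}/4-K\text{ for some }n\}\le e^{-2\delta K}$.*

*(iii) $\mu$-almost surely, $e(f,\mu,x)<\delta$ implies $\sup_nG_{0,n}<\infty$.*

*(iv) $\mu$-almost surely, $e(g,\mu,x)<\delta/2$ and $e(f,\mu,x)>4\delta$ imply $G_{0,n}\to\infty$.*

**Proof.** Put $X_{T,n}=\sum_{t=T+1}^nc_t(a_t-\mu_t)$. The stake $c_t$ is determined by $x^{t-1}$, and $c_t^2\le|c_t|$. By Hoeffding's lemma, $\exp(8\eta[\pm X_{T,n}-\eta N_{T,n}])$ is a supermartingale for each $\eta>0$ and either sign. The maximal inequality gives

$$\mu\{\pm X_{T,n}\ge\eta N_{T,n}+K\text{ for some }n\}\le e^{-8\eta K}. \tag{4}$$

In particular, $|X_{0,n}|-\delta N_{0,n}/4$ is almost surely bounded above. Next,

$$G_{T,n}=X_{T,n}+\sum_{t=T+1}^n\big[c_t(\mu_t-f_t)-2\delta|c_t|\big].$$

The bracket is at most $-\delta|c_t|$ when $|f_t-\mu_t|\le\delta$. This gives (iii), and it gives (i) by (4) with $\eta=\delta$.

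Since $c_t(g_t-f_t)\ge3\delta|c_t|$, the bracket is at least $\delta|c_t|/2$ when $|g_t-\mu_t|\le\delta/2$. This gives (ii), by (4) with $\eta=\delta/4$. Under the conditions of (iv), it shows that $G_{0,n}-\delta N_{0,n}/4$ is bounded below. Those conditions also imply $|g_t-f_t|>7\delta/2$ infinitely often, so $N_{0,n}\to\infty$. $\square$

**Lemma A.2.** *For every nonempty countable set $C$ of rules there is a rule $f$ such that, for every theory $\mu$ and $\mu$-almost every $x$,*

$$\inf_{g\in C}e(g,\mu,x)=0\quad\text{implies}\quad e(f,\mu,x)=0.$$

**Proof.** List the pairs in $C\times\{1/2,1/3,\ldots\}$ as $(g^j,\delta_j)$, for $j\ge1$. Give pair $j$ the capital $Y_{j,0}=2^{-j}$, and update it by

$$Y_{j,t}=Y_{j,t-1}\big[1+\delta_j\,c_{\delta_j}(g^j_t-f_t)(a_t-f_t)\big].$$

After each history, let $f_t$ be a zero of the function

$$p\mapsto\sum_jY_{j,t-1}\,\delta_j\,c_{\delta_j}(g^j_t-p).$$

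A zero exists because the function is continuous, nonnegative at 0 and nonpositive at 1. With this choice, total capital remains 1 on every path.

The inequality $\log(1+y)\ge y-y^2$ for $|y|\le1/2$ now gives

$$0\ge\log Y_{j,n}\ge-j\log2+\delta_jG^{\delta_j}_{0,n}(f,g^j).$$

So all these gains are bounded above. By Lemma A.1(iv), almost surely and for every $j$, $e(g^j,\mu,x)<\delta_j/2$ implies $e(f,\mu,x)\le4\delta_j$. $\square$

**Lemma A.3.** *For every prior $\lambda$ and rule $f$, we have $e(\mu_\lambda,\mu,x)\le8\,e(f,\mu,x)$, $\Pr_\lambda$-almost surely.*

**Proof.** Apply Lemma A.1(iii) with $\mu_\lambda$ as both forecaster and truth. It shows that $G^\delta_{0,n}(\mu_\lambda,f)$ is bounded above for all rational $\delta>0$, $\mu_\lambda$-almost surely and hence $\Pr_\lambda$-almost surely. By Lemma A.1(iv) under $\mu$, almost surely no rational $\delta$ satisfies $2e(f,\mu,x)<\delta<e(\mu_\lambda,\mu,x)/4$. $\square$

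**Lemma A.4.** *Let $Q$ be a belief, $\lambda$ a prior on $\Lambda$, and $R=\int\mu(\cdot\cap M(Q,\mu))\,d\lambda$. Every theory $P$ with $P\ll R$ and $P\ll Q$ belongs to $\mathcal L(\Lambda^+)$.*

**Proof.** Let $\xi=dP/dR$ and $m(\mu)=\int_{M(Q,\mu)}\xi\,d\mu$. Then $\lambda'=m\lambda$ is a probability measure, and $P=\int\nu_\mu\,d\lambda'(\mu)$, where $\nu_\mu$ has density $\xi\mathbf 1_{M(Q,\mu)}/m(\mu)$ with respect to $\mu$.

For $\lambda'$-almost every $\mu$, three differences tend to zero $\nu_\mu$-almost surely:

- $P_t-Q_t$, because $P\ll Q$;
- $Q_t-\mu_t$, because $\nu_\mu$ is carried by $M(Q,\mu)$;
- $\mu_t-(\nu_\mu)_t$, because $\nu_\mu\ll\mu$.

Hence $P$ merges with $\nu_\mu$. $\square$

A *flip* $\sigma$ reverses the outcomes at a fixed finite set of dates. Flips form a countable group that acts on paths, histories and theories.

**Lemma A.5.** *Let $\mu$ be predictive and suppose $\mu\{e(f,\mu,x)\le r\}>0$. Then, $\mu$-almost surely, $e(f\circ\sigma,\mu,x)\le r$ for some flip $\sigma$.*

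**Proof.** For large $t$ we have $(\sigma\mu)_t(x)=\mu_t(\sigma x)$. Apply (3) to $\mu$ and $\sigma\mu$. It gives $\mu$-null sets $O_\sigma,O'_\sigma$ such that $\mu_t(x)-\mu_t(\sigma x)\to0$ whenever $x\notin O_\sigma$ and $\sigma x\notin O'_\sigma$. Let $H_0$ be the complement of the union of all these null sets.

Consider the paths $x$ such that, for some $\sigma$, both $\sigma x\in H_0$ and $e(f,\mu,\sigma x)\le r$. This set is invariant under flips, so it is a tail event. Its probability is positive and therefore equals 1. If such an $x$ also lies in $H_0$, then $e(f\circ\sigma,\mu,x)=e(f,\mu,\sigma x)\le r$. $\square$

## Appendix B. Proof of Proposition 4.3

We first record a continuity property. For fixed $k,T,r$, the probability

$$\mu\{\text{for some }i\le k,\ |f^i_t-\mu_t|\le r\text{ for all }t>T\} \tag{5}$$

is upper semicontinuous in $(f^1,\ldots,f^k,\mu)$. Indeed, it is the infimum over $n$ of the same probability with $t$ restricted to $T<t\le n$. The latter is a sum over $h\in H^n$ of $\mu(h)$ times an indicator. Where $\mu(h)>0$, the forecasts along $h$ are continuous and the condition is closed. Where $\mu(h)=0$, the term is continuous because it is bounded by $\mu(h)$.

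A property holds *generically* on a Polish space if it fails only on a meager set.

**Step 1. A part of the class on which learning fails generically.** For a countable set $C$ of rules, let

$$E_r(C,\mu)=\{x:\ e(f,\mu,x)<r\text{ for some }f\in C\}.$$

Call a subset of $\Lambda$ *$r$-small* if some countable $C$ has $\mu(E_r(C,\mu))\ge v$ for all its members $\mu$. Countable unions of $r$-small sets are $r$-small.

If $\Lambda$ were $(1/k)$-small for every $k$, Lemma A.2 applied to the union of the corresponding sets $C$ would give $\ell(\Lambda)\ge v$. So we can fix $r\in(0,1/2]$ such that $\Lambda$ is not $2r$-small.

Let $z\mapsto\mu^z$ map $\mathbb N^{\mathbb N}$ continuously onto $\Lambda$. Delete every basic open set whose image is $2r$-small. The deleted part has a $2r$-small image, so the remaining closed set $Z_0$ is nonempty. For the same reason, no nonempty relatively open subset of $Z_0$ has a $2r$-small image.

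Define the Borel function $u_C(z)=\mu^z(E_r(C,\mu^z))$ on $Z_0$. We claim that

$$u_C\le v\quad\text{generically, for every countable }C. \tag{6}$$

Write $C=\{f^1,f^2,\ldots\}$. If $u_C(z)>v$, then for some $k$ the probability (5), with $T=k$ and $\mu=\mu^z$, is at least $v$. For each $k$, this condition defines a closed subset of $Z_0$ with a $2r$-small image. That subset is nowhere dense, which proves (6).

**Step 2. Removing the paths on which learning succeeds.** For each nonempty basic open $O\subseteq Z_0$ and each rational $q$, choose, if possible, a countable $C$ with $u_C>q$ generically on $O$. Let $C^*$ be the union of the chosen sets.

For every countable $C$, we have $u_C\le u_{C^*}$ generically. Otherwise, by the Baire property, $u_C>q>u_{C^*}$ would hold generically on some $O$, for some rational $q$. This contradicts the choice of $C^*$.

Let $\nu^z$ be $\mu^z$ conditioned on the complement of $E_r(C^*,\mu^z)$. By (6), this complement generically has probability at least $1-v$. A Borel map is continuous on a dense $G_\delta$ set [13, Theorem 8.38]. We can therefore choose a dense $G_\delta$ set $Z\subseteq Z_0$ on which $u_{C^*}\le v$ and $z\mapsto\nu^z$ is continuous. The space $Z$ is Polish.

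Compare $C^*\cup\{f\}$ with $C^*$, and recall that $\mu^z$ merges with $\nu^z$. We obtain

$$\text{for each rule }f,\qquad\nu^z\{e(f,\nu^z,x)<r\}=0\quad\text{generically on }Z. \tag{7}$$

By (3), it follows that

$$\text{for each theory }\rho,\qquad\nu^z\perp\rho\quad\text{generically on }Z. \tag{8}$$

**Step 3. Defeating all rules at once.** Put

$$W_T(f,\nu)=\nu\{|f_t-\nu_t|\le r/2\text{ for all }t>T\}.$$

*Claim.* Given a nonempty open $U\subseteq Z$, a date $T$ and $\eta>0$, there are nonempty open sets $U_1,\ldots,U_m\subseteq U$ and probabilities $\kappa_1,\ldots,\kappa_m$ summing to one such that

$$\sum_i\kappa_iW_T(f,\nu^{z_i})<\eta\quad\text{for all }f\in\mathcal R\text{ and all }z_i\in U_i. \tag{9}$$

To prove this, fix $\varphi\in\Delta(\mathcal R)$ and a countable algebra that generates the Borel sets of $\mathcal R$. For each $A$ in the algebra with $\varphi(A)>0$, let $f^A$ be the average rule under $\varphi(\cdot\mid A)$. By Baire's theorem, some $z\in U$ satisfies (7) for all the rules $f^A$.

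For a path $x$, let $D_x$ be the set of rules $f$ with $|f_t(x)-\nu^z_t(x)|\le r/2$ for all $t>T$. If $\varphi(D_x)>0$, approximating $D_x$ within the algebra gives a set $A$ with $\varphi(D_x\mid A)>1-r/4$. Then $e(f^A,\nu^z,x)\le3r/4$. By the choice of $z$, such paths form a $\nu^z$-null set. Fubini's theorem yields

$$\int W_T(f,\nu^z)\,d\varphi(f)=0.$$

Now apply Fan's theorem, with $X=\Delta(\mathcal R)$ and $Y$ the finitely supported probabilities on $U$. The required semicontinuity comes from (5). We obtain points $z_i\in U$ and weights $\kappa_i$ with

$$\max_f\sum_i\kappa_iW_T(f,\nu^{z_i})<\eta.$$

By (5) and the compactness of $\mathcal R$, this maximum is upper semicontinuous in $(z_1,\ldots,z_m)$. Small neighborhoods of the points $z_i$ therefore satisfy (9).

**Step 4. Revealing Nature's choice in late outcomes.**

*Claim.* Given nonempty open sets $U_1,\ldots,U_m\subseteq Z$, a date $S$ and $\eta>0$, there are nonempty open sets $U'_i\subseteq U_i$ and a partition $A_1,\ldots,A_m$ of $H^\infty$, determined by finitely many outcomes after $S$, such that

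$$\nu^z(A_i)>1-\eta\quad\text{for all }z\in U'_i. \tag{10}$$

Using (8), choose $z_i\in U_i$ successively so that $\nu^{z_i}\perp\sigma\nu^{z_j}$ for all $j<i$ and all flips $\sigma$. Average each $\nu^{z_i}$ over the flips of the first $S$ dates. These averages are pairwise singular. Each is the product of the uniform distribution on $H^S$ and the law of the outcomes after $S$ under $\nu^{z_i}$. So those laws are pairwise singular as well.

Take a Borel partition that separates them, and approximate it by a partition determined by finitely many outcomes after $S$. This gives (10) at the points $z_i$. Continuity extends it to neighborhoods of these points.

**Step 5. The prior.** Fix a complete metric on $Z$. We build a finitely branching tree whose nodes carry nonempty open subsets of $Z$. The root carries $Z$. Level $k\ge1$ is constructed as follows.

1. At each node of level $k-1$, apply Step 3 with $T=k$ and $\eta=2^{-k}$. This defines its children and their conditional probabilities.
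2. Apply Step 4 jointly to all nodes of level $k$, with $S=k$ and $\eta=2^{-k}$. This shrinks their open sets and assigns each node a cell of a partition of $H^\infty$.
3. Shrink each open set further, so that its diameter is below $2^{-k}$ and its closure lies in its parent's set.

Shrinking preserves (9) and (10). The open sets along an infinite branch $\theta$ meet in a single point $z(\theta)$, which depends continuously on $\theta$. Draw $\theta$ using the conditional probabilities, and let $\lambda$ be the law of $\mu^{z(\theta)}$. It is carried by a compact subset of $\Lambda$. Put

$$B=\{(\mu,x):\ x\notin E_r(C^*,\mu)\}.$$

Then $\Pr_\lambda(B)\ge1-v$. Given $\theta$ and $B$, the path has law $\nu^{z(\theta)}$.

Choose one point in each node's open set. Define $\hat\mu_k(x)=\mu^z$, where $z$ is the chosen point of the level-$k$ node whose cell contains $x$. This is an estimator sequence. By (10) and the Borel–Cantelli lemma, $\nu^{z(\theta)}$-almost surely the selected node lies on $\theta$ for all large $k$. Hence $\hat\mu_k\to\mu^{z(\theta)}$, which is (H1).

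For any rule $f$, (9) gives $\mathbb E_\theta W_k(f,\nu^{z(\theta)})\le2^{-k}$. Since $W_k$ is nondecreasing in $k$, all these expectations vanish. Thus $e(f,\nu^{z(\theta)},x)\ge r/2$ almost surely on $B$. The same holds with $\mu^{z(\theta)}$ in place of $\nu^{z(\theta)}$, because the former merges with the latter. This is (H2) with $\delta=r/9$.

**Step 6. Predictive classes.** Suppose every member of $\Lambda$ is predictive. For each $\mu=\mu^{z(\theta)}$, the event $\{\hat\mu_k\to\mu\}$ is a tail event of $\mu$-probability at least $1-v$. So it has probability one.

Fix a rule $f$, and apply (H2) to the countably many rules $f\circ\sigma$. For $\lambda$-almost every $\mu$, with $\mu$-probability at least $1-v$ we have $e(f\circ\sigma,\mu,x)>4\delta$ for all flips $\sigma$. Lemma A.5 then forces $\mu\{e(f,\mu,x)\le4\delta\}=0$. Hence (H1) and (H2) hold on the whole space. $\square$

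## Appendix C. Proof of Theorem 3, part 2

**Lemma C.1.** *Let $z\mapsto\nu^z$ be a continuous map from $\mathbb N^{\mathbb N}$ to the measures on $H^\infty$ of mass at most 1. Suppose a finite measure $Q'$ is singular to every mixture $\int\nu^z\,d\kappa(z)$. Then some Borel set $\Omega$ carries $Q'$ and is null for every $\nu^z$.*

**Proof.** For a Borel function $u:H^\infty\to[0,1]$ and a nonempty set $A\subseteq\mathbb N^{\mathbb N}$, put

$$J(u,z)=\int(1-u)\,dQ'+\int u\,d\nu^z,\qquad\gamma(A)=\inf_u\sup_{z\in A}J(u,z).$$

We first show that $A_n\uparrow A$ implies $\gamma(A_n)\uparrow\gamma(A)$. Choose $u_n$ within $1/n$ of optimal for $A_n$. By weak compactness in $L^2(Q')$ and Mazur's lemma, there are convex combinations $\tilde u_n$ of $u_n,u_{n+1},\ldots$ that converge $Q'$-almost everywhere. Let $u=\liminf_n\tilde u_n$. Bounded convergence and Fatou's lemma give $J(u,z)\le\lim_n\gamma(A_n)$ for every $z\in A$, as required.

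Suppose $\gamma(\mathbb N^{\mathbb N})>\eta>0$. We can then choose $n_1,n_2,\ldots$ successively so that every set

$$A_k=\{z:\ z_i\le n_i\text{ for }i\le k\}$$

has $\gamma(A_k)>\eta$. The intersection $A_\infty$ of these sets is compact.

For each probability $\kappa$ on $A_\infty$, singularity implies that $\int J(u,z)\,d\kappa$ has infimum zero over continuous $u$. By Fan's theorem, one continuous $u$ has $J(u,z)<\eta$ on all of $A_\infty$. The inequality persists on an open neighborhood of $A_\infty$, and any such neighborhood contains some $A_k$. This contradicts $\gamma(A_k)>\eta$.

Hence there are Borel functions $u_k$ with $\sup_zJ(u_k,z)<2^{-k}$. Take $\Omega=\{u_k\to1\}$. $\square$

*Lower bound.* By the Blackwell–Dubins theorem, a test that is tolerant on $\Lambda$ is tolerant on $\Lambda^+$. So for $P\in\mathcal L(\Lambda^+)$, the rule $P$ passes $P$-almost surely. If $Q\ge wP$, this rule passes under $Q$ with probability at least $w$.

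*Upper bound.* Write $\mu^Q=\mu(\cdot\cap M(Q,\mu))$ and $R_\lambda=\int\mu^Q\,d\lambda$. Choose a prior $\lambda$ on $\Lambda$ that maximizes the mass of the absolutely continuous part of $Q$ with respect to $R_\lambda$. The maximum is attained by any average, with positive weights, of a maximizing sequence.

Let $Q=Q_a+Q_s$ be the Lebesgue decomposition with respect to $R_\lambda$. By maximality, $Q_s\perp R_{\lambda'}$ for every prior $\lambda'$ on $\Lambda$. By Lemma A.4, $Q_a(H^\infty)\le w_\Lambda(Q)$.

The map $\mu\mapsto\mu^Q$ is Borel. So $\{(\mu,\mu^Q):\mu\in\Lambda\}$ is analytic, and we can parametrize it continuously by $\mathbb N^{\mathbb N}$. Lemma C.1, applied to the second coordinate, gives a Borel set $\Omega$ that carries $Q_s$ and satisfies

$$\mu(\Omega\cap M(Q,\mu))=0\quad\text{for all }\mu\in\Lambda. \tag{11}$$

Let the expert with rule $f$ fail if and only if $x\in\Omega$ and $\sup_nG^\delta_{0,n}(Q,f)<\infty$ for every rational $\delta>0$. In words, on $\Omega$ he must make unbounded gains by betting against $Q$. This test is prequential.

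Let $\mu\in\Lambda$. By (11), $e(Q,\mu,x)>0$ for $\mu$-almost every $x\in\Omega\cap M(f,\mu)$. By Lemma A.1(iv), the expert passes at almost all of these paths. So the test is tolerant on $\Lambda$.

Under $Q$, Lemma A.1(iii) shows that every rule fails almost surely on $\Omega$. Therefore

$$V(\varphi,Q)\le Q(H^\infty\setminus\Omega)\le Q_a(H^\infty)\le w_\Lambda(Q)$$

for every $\varphi$. $\square$
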